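\documentclass[12pt, reqno, a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vep}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title[Block spin Ising models with many blocks]{High temperature and critical fluctuations for block spin Ising models with many blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider block spin Ising models with $N$ spins in any number $k$ of blocks. The interaction matrix may have entries of either sign, and its spectrum lies in a fixed compact subset of $(-\infty,1)$. If the blocks exceed a fixed size and the mean spins stay away from $\pm1$, we couple the whole vector of block magnetizations with a Gaussian vector, with error bounds in every direction that do not depend on $k$. For zero field and blocks of equal size $n$, we show that the error in the Central Limit Theorem over rectangles has the exact order $\min\{1,\sqrt{\log(2k)/n}+\log^2(2k)/n\}$, for every such matrix. Thus it vanishes if and only if $k=o(N/\log^2N)$. The same threshold governs the non-standard limit theorem at criticality, for zero field, equal blocks of growing size, and positive semidefinite matrices whose top eigenvalue $1$ is simple, has a constant eigenvector and is separated by a fixed gap.
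\end{abstract}

\maketitle

\section{Introduction}

In \cite{LS} L\"owe and Schubert determined the fluctuations of the two-block Ising model of Berthet, Rigollet and Srivastava \cite{BRS}. This note is about the same question when the number of blocks is arbitrary and all blocks are observed at once.

Let $S_1,\dots,S_k$ be a partition of $\{1,\dots,N\}$ into blocks of sizes $n_a=|S_a|$, and put $n:=\min_an_a$. For $\sigma\in\{-1,+1\}^N$ the rescaled block magnetizations are
\[
M_a:=\frac1{\sqrt{n_a}}\sum_{i\in S_a}\sigma_i,\qquad M:=(M_1,\dots,M_k).
\]
A symmetric $k\times k$ matrix $A$ and a field $h\in\R^k$ define the Hamiltonian
\[
H(\sigma):=-\frac12\langle M,AM\rangle-\sum_{a=1}^kh_a\sum_{i\in S_a}\sigma_i ,
\]
and $\sigma$ is drawn from the Gibbs measure $\mu\propto e^{-H}$. We write $\overline m:=\frac1N\sum_i\sigma_i$. In this notation the results of \cite{LS} read as follows.

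\begin{theorem}[{cf.\ \cite[Theorems 1.2 and 1.3]{LS}}]\label{old}
Let $k=2$, $n_1=n_2$, $h=0$ and $A=\frac12\left(\begin{smallmatrix}\beta&\alpha\\ \alpha&\beta\end{smallmatrix}\right)$ with $0\le\alpha<\beta$.
\begin{itemize}
\item If $\alpha+\beta<2$, then $M$ converges in distribution to $\mathcal N(0,(I-A)^{-1})$.
\item If $\alpha+\beta=2$ and $\alpha>0$, then $N^{1/4}\overline m$ converges to the law with density proportional to $e^{-x^4/12}$, while $M_1-M_2$ is asymptotically Gaussian.
\end{itemize}
\end{theorem}

Limit theorems for a fixed number of blocks can be found in \cite{FC}, \cite{KLSS}, \cite{KT} and, for indefinite $A$, in \cite{CMO}. For growing $k$ the closest work is that of Jalowy, Lammers and L\"owe \cite{JLL}. They treat equal blocks on a ring with a positive definite ferromagnetic nearest neighbour interaction. At high temperature they prove that any fixed number of the $M_a$ obey a Central Limit Theorem (CLT) if $k=o(N/\log^{5/2}N)$. For more general Ising models, \cite{DM}, \cite{LDM} and \cite{FXZ} give normal approximations for a single linear statistic.

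These results leave open how many blocks can be Gaussian \emph{simultaneously}. This is what matters for the largest block magnetization or for simultaneous confidence intervals. To answer the question, let $r_a:=\E\sigma_i$ for $i\in S_a$ and $r:=\max_a|r_a|$. We fix $K\ge0$ and $\theta,r_0\in(0,1)$ and assume
\begin{equation}\label{HT}
-KI\preceq A\preceq\theta I,\qquad r\le r_0 .
\end{equation}
If $h=0$, then $r=0$. For equal blocks one always has $|r_a|\le\tanh(|h_a|+\sum_b|A_{ab}|)$. Put
\[
X:=M-\E M,\qquad \Sigma:=\Big(\diag\big((1-r_a^2)^{-1}\big)-A\Big)^{-1},\qquad Z\sim\mathcal N(0,\Sigma).
\]
Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The positive constants $c,C,n_0$ depend only on $K,\theta,r_0$. Our first result has no condition on $k$.

\begin{theorem}\label{coupling}
Assume \eqref{HT} and $n\ge n_0$. There is a coupling of $X$ and $Z$ such that for all $p\ge2$, all blocks $a$ and all unit vectors $u\in\R^k$,
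\begin{align}
\|X_a-Z_a\|_p&\le C\Big(\frac{1+rp}{\sqrt n}+\frac{p^{3/2}}n\Big),\label{coord}\\
\|\langle u,X-Z\rangle\|_p&\le C\Big(\frac{\sqrt p+rp}{\sqrt n}+\frac{p^{3/2}}n\Big).\label{direc}
\end{align}
\end{theorem}

This coupling yields optimal rates. Let $W_2$ be the quadratic Wasserstein distance on $\R^k$, let $L:=\log(2k)$, and let
\[
d(X,Z):=\sup_E|\P(X\in E)-\P(Z\in E)|,
\]
where $E$ runs over all rectangles, i.e.\ products of $k$ intervals.

\begin{theorem}\label{rates}
Assume \eqref{HT} and $n\ge n_0$.
\begin{enumerate}
\item[(a)] We have $W_2(X,Z)\le C\sqrt{k/n}$ and
\[
d(X,Z)\le C\Big(\sqrt{\frac Ln}\,\big(1+r\log(2kn)\big)+\frac{L^2}n\Big).
\]
\item[(b)] If $h=0$ and all blocks have size $n$, then $W_2(X,Z)\ge c\sqrt{k/n}$ and
\[
d(X,Z)\ge c\min\Big\{1,\ \sqrt{\frac Ln}+\frac{L^2}n\Big\}.
\]
\end{enumerate}
Hence, along any sequence of models as in (b) with $N\to\infty$, we have $d(X,Z)\to0$ if and only if $k=o(N/\log^2N)$, and $W_2(X,Z)\to0$ if and only if $k=o(\sqrt N)$.
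\end{theorem}

\begin{remark}
For $k=2$ this gives the first part of Theorem \ref{old} with the exact rate $N^{-1/2}$. Compared with the high temperature CLT in \cite{JLL}, it covers all $k$ coordinates, every matrix satisfying \eqref{HT}, and a larger range of $k$, which is optimal for each sequence of such matrices. For sums of independent vectors, CLTs over rectangles go back to Chernozhukov, Chetverikov and Kato \cite{CCK}. Fang and Koike \cite{FK} showed in that setting that Cram\'er's tail correction limits the dimension. The same effect is behind our term $L^2/n$.
\end{remark}

We turn to the critical case. Let $\one:=(1,\dots,1)$ and assume
\begin{equation}\label{CR}
\begin{gathered}
h=0,\qquad k\ge2,\qquad n_1=\dots=n_k=n,\qquad A\one=\one,\\
\text{and the other eigenvalues $\lambda_2,\dots,\lambda_k$ of $A$ lie in $[0,\theta]$.}
\end{gathered}
\end{equation}
The entries of $A$ may still have either sign. Let $\Pi$ be the orthogonal projection onto $\one^\perp$. Let $\Sigma'$ be the inverse of $I-A$ on $\one^\perp$, extended by $\Sigma'\one=0$. Let $Z'\sim\mathcal N(0,\Sigma')$, and let $\Theta$ have density proportional to
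\[
\exp\Big(-\frac N{12}x^4-\frac\Gamma2x^2\Big),\qquad \Gamma:=\sum_{j=2}^k\frac{\lambda_j}{1-\lambda_j}.
\]

\begin{theorem}\label{critical}
Consider a sequence of models satisfying \eqref{CR}, with $\theta$ fixed and $n\to\infty$.
\begin{enumerate}
\item[(a)] Whatever the growth of $k$, we have $\sup_z|\P(\overline m\le z)-\P(\Theta\le z)|\to0$.
\item[(b)] The convergence
\[
\sup_{z,E}\big|\P(\overline m\le z,\ \Pi M\in E)-\P(\Theta\le z)\,\P(Z'\in E)\big|\to0,
\]
with the supremum over $z\in\R$ and rectangles $E$, holds if and only if $k=o(N/\log^2N)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The second part of Theorem \ref{old} is the case $k=2$. By (a), if $\Gamma/\sqrt N\to\gamma<\infty$, the limit density of $N^{1/4}\overline m$ is proportional to $\exp(-x^4/12-\gamma x^2/2)$. If $\Gamma/\sqrt N\to\infty$, then $\sqrt\Gamma\,\overline m$ is asymptotically standard normal. For non-negative couplings on sufficiently dense, well connected and approximately regular graphs the quartic law is proved in \cite{DM}, where an example with a quadratic correction is also given. We do not treat low temperatures, or critical models without a spectral gap.
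\end{remark}

As in \cite{LS}, we start from a Hubbard--Stratonovich transformation. At high temperature the transformed measure is uniformly log-concave, a fact exploited by Bauerschmidt and Bodineau \cite{BB}. In place of Laplace's method we combine two classical couplings. One is a quantile coupling of Koml\'os--Major--Tusn\'ady type, see \cite{KMT}, \cite{CP}. The other is the synchronous coupling of Langevin diffusions, which was used for estimates in the maximum norm in \cite{CCNW}. Section 2 contains this construction and the proof of Theorem \ref{coupling}. The other two theorems are proved in Section 3.

\section{A coupling for the vector of block magnetizations}

To allow for negative eigenvalues we write $A=(A+KI)-KI$ and include the second part in the law of the single blocks. So we begin with one block of $n$ spins and $M=n^{-1/2}\sum_{i\le n}\sigma_i$. For $y\in\R$ put
\[
\psi(y):=\log\sum_\sigma e^{-KM^2/2+yM},\qquad \pi_y(\sigma):=e^{-KM^2/2+yM-\psi(y)}.
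\]
Then $\psi'(y)$ and $\psi''(y)$ are the mean and variance of $M$ under $\pi_y$. For $|\varrho|\le1$ let $s(\varrho):=(1-\varrho^2)/(1+K(1-\varrho^2))$. Note that
\begin{equation}\label{slip}
|s(\varrho)-s(\varrho')|\le|\varrho^2-\varrho'^2|,\qquad s(0)-s(\varrho)\ge\varrho^2/(1+K)^2.
\end{equation}

\begin{lemma}\label{oneblock}
Under $\pi_y$ the variable $\sqrt nM$ has the law of a sum of $n$ independent $\{-1,+1\}$-valued variables. In particular $0<\psi''\le1$. Moreover,
\begin{equation}\label{var}
\big|\psi''(y)-s\big(\psi'(y)/\sqrt n\big)\big|\le C/n\qquad\text{for all }y\in\R.
\end{equation}
\end{lemma}

\begin{proof}
The generating polynomial of the number of plus spins is proportional to $\sum_j\binom nje^{-2Kj^2/n}(bz)^j$ for some $b>0$. By a theorem of Laguerre (see \cite{CC}), multiplying the $j$-th coefficient of a real-rooted polynomial by $q^{j^2}$, $0<q\le1$, preserves real-rootedness. Applying this to $(1+bz)^n$, we see that our polynomial has only real roots, which must be negative. It is therefore a product of $n$ Bernoulli generating functions.

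Let $T:=\sum_i(\sigma_i-\E\sigma_i)$. By the first claim, $\E T^2\le n$, $|\E T^3|\le Cn$ and $\E T^4\le Cn^2$. The conditional mean of $\sigma_1$ given the other spins is $t_1=\tanh(w-\vep)$, where $w$ is deterministic and $\vep=\frac Kn(T-\sigma_1+\E\sigma_1)$. By exchangeability,
\[
\psi''(y)=\E[\sigma_1T]=\E[1-t_1^2]+\E[t_1T].
\]
We have $\E\vep=0$ and $\E[\vep T]=K(1-1/n)\psi''(y)$. The moment bounds show that $\E\vep^2$, $\E[\vep^2T]$ and $\E|\vep^3T|$ are $\mathcal O(1/n)$. With $D_0:=1-\tanh^2w$, Taylor expansion in $\vep$ now gives
\[
\psi''(y)=D_0-KD_0\psi''(y)+\mathcal O(1/n),\qquad \psi'(y)/\sqrt n=\E t_1=\tanh w+\mathcal O(1/n),
\]
uniformly in $y$. This proves \eqref{var}.
\end{proof}

Let $\Phi$ be the standard normal distribution function and $\overline\Phi:=1-\Phi$. Define
\[
q_y(\xi):=\inf\{b:\pi_y(M\le b)\ge\Phi(\xi)\},\qquad \kappa(\omega):=\frac{r\omega}{\sqrt n}+\frac{\omega^2}n .
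\]
If $\xi$ is standard normal, then $q_y(\xi)$ has the law of $M$ under $\pi_y$.

\begin{lemma}\label{quantile}
Let $|\varrho|\le r\le r_0$ and $y,\xi\in\R$. Put $\omega:=1+|\psi'(y)-\sqrt n\varrho|+|\xi|$. Then
\[
\big|q_y(\xi)-\psi'(y)-\sqrt{s(\varrho)}\,\xi\big|\le C\big(n^{-1/2}+\omega\kappa(\omega)\big).
\]
\end{lemma}

\begin{proof}
Write $s=s(\varrho)\in[c,1]$. For $z\in\R$ put
\[
\omega_z:=1+|\psi'(y)-\sqrt n\varrho|+|z|,\quad \kappa_z:=\kappa(\omega_z),\quad t:=z/\sqrt s,\quad b(z):=\psi'(y+t).
\]
Since $\psi'$ is $1$-Lipschitz, \eqref{slip} and \eqref{var} give
\begin{equation}\label{flat}
|\psi''(y+w)-s|\le C\kappa_z\qquad\text{for }|w|\le|t|.
\end{equation}
Suppose that $\omega_z\le c_0\sqrt n$, with $c_0$ so small that the right hand side is at most $s/2$. For $z\ge0$ and $b=b(z)$, a change of measure yields
\[
\pi_y(M>b)=\exp\Big(-\int_0^tw\psi''(y+w)\,dw\Big)\,\E_{\pi_{y+t}}\big[e^{-t(M-b)}1_{\{M>b\}}\big].
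\]
The integral equals $z^2/2+\mathcal O(z^2\kappa_z)$. The function $x\mapsto e^{-tx}1_{\{x>0\}}$ has total variation at most $2$. So by Lemma \ref{oneblock} and the Berry--Esseen theorem the expectation equals
\[
\mathcal M\big(t\sqrt{\psi''(y+t)}\big)+\mathcal O(n^{-1/2}),\qquad \mathcal M(x):=e^{x^2/2}\overline\Phi(x).
\]
On $[0,\infty)$ we have $\mathcal M(x)\ge c/(1+x)$ and $|(\log\mathcal M)'|\le C$. For small $c_0$ it follows that
\[
\big|\log\pi_y(M>b)-\log\overline\Phi(z)\big|\le C(1+z)(n^{-1/2}+z\kappa_z).
\]
Furthermore, $-(\log\overline\Phi)'\ge c(1+z)$ on $[z-\frac{1+z}2,\infty)$. Put
\[
\eta(z):=C_1\big(n^{-1/2}+(1+|z|)\kappa_z\big).
\]
Choosing first $C_1$ large, and then $c_0$ so small that $\eta(z)\le\frac{1+|z|}2$, we obtain
\begin{equation}\label{sandwich}
\Phi(z-\eta(z))\le\pi_y(M\le b(z))\le\Phi(z+\eta(z)).
\end{equation}
For $z\le0$ the same argument, applied to $\pi_y(M\le b)$, also gives \eqref{sandwich}.

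Now let $\omega\le c_1\sqrt n$, where $c_1\le c_0/2$ is so small that $9\eta(\xi)\le1+|\xi|$. The points $z_\pm:=\xi\pm9\eta(\xi)$ satisfy $\omega_{z_\pm}\le2\omega$ and $\eta(z_\pm)\le8\eta(\xi)$. Hence \eqref{sandwich} implies $b(z_-)\le q_y(\xi)\le b(z_+)$. By \eqref{flat} both bounds equal $\psi'(y)+\sqrt s\,\xi+\mathcal O(\eta(\xi))$, as required. If $\omega>c_1\sqrt n$, the quantity to be estimated is at most $2\sqrt n+|\xi|\le C\omega^3/n$.
\end{proof}

Next let $x$ have a smooth density proportional to $e^{-U}$ on a Euclidean space, where $\delta I\preceq\nabla^2U\preceq I$ and $\delta>0$. By Caffarelli's theorem \cite{Caf}, $x$ is a $\delta^{-1/2}$-Lipschitz image of a standard Gaussian vector. The Maurey--Pisier inequality \cite{Pis} then gives, for locally Lipschitz integrable $F$ and $p\ge2$,
\begin{equation}\label{MP}
\|F-\E F\|_p\le C_\delta\sqrt p\,\big\||\nabla F|\big\|_p,\qquad \E e^{F-\E F}\le\E e^{C_\delta|\nabla F|^2},
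\end{equation}
where $C_\delta$ depends only on $\delta$.

\begin{lemma}\label{langevin}
Let $x$ be as above and let $Q\succeq\delta I$ be symmetric. There is a coupling of $x$ with $\zeta\sim\mathcal N(0,Q^{-1})$ such that for all $p\ge1$,
\[
\sup_{|u|=1}\|\langle u,x-\zeta\rangle\|_p\le\frac1\delta\sup_{|u|=1}\|\langle u,\nabla U(x)-Qx\rangle\|_p .
\]
\end{lemma}

\begin{proof}
Solve $dx_t=-\nabla U(x_t)\,dt+\sqrt2\,dW_t$ and $d\zeta_t=-Q\zeta_t\,dt+\sqrt2\,dW_t$ with the same Brownian motion. Start each process from its invariant law, independently of $W$. Then
\[
x_t-\zeta_t=e^{-tQ}(x_0-\zeta_0)-\int_0^te^{-(t-w)Q}\big(\nabla U(x_w)-Qx_w\big)\,dw .
\]
Every $x_w$ has the law of $x$, and $|e^{-wQ}u|\le e^{-\delta w}$ for unit vectors $u$. By Minkowski's inequality, $(x_t,\zeta_t)$ satisfies the claimed bound up to a term that vanishes as $t\to\infty$. These pairs have fixed marginals and are therefore tight. Any weak limit point is the required coupling.
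\end{proof}

\begin{proof}[Proof of Theorem \ref{coupling}]
We first make the blocks conditionally independent and then apply the two couplings.

\smallskip
\noindent\underline{Step 1:}
Let $B:=(A+KI)^{1/2}$, and let $\psi_a$ be the function $\psi$ for $n_a$ spins. For a deterministic vector $g$, which is zero if $h=0$, we have
\[
\mu(\sigma)\propto\exp\Big(\frac12|BX|^2+\sum_a\big(g_aM_a-KM_a^2/2\big)\Big).
\]
Let $x$ be the sum of $BX$ and an independent standard Gaussian vector, and put $y:=Bx$. In the joint density of $(\sigma,x)$ the term $\frac12|BX|^2$ cancels. Hence, given $x$, the blocks are independent with laws $\pi_{g_a+y_a}$. The density of $x$ is proportional to $e^{-U}$ with
\[
U(x)=\frac12|x|^2-\sum_a\psi_a(g_a+y_a)+\langle y,\E M\rangle .
\]
By \eqref{var}, $\psi_a''\le\frac1{1+K}+\frac Cn$, and $\|B\|^2\le\theta+K$. So for $n\ge n_0$,
\[
\delta I\preceq\nabla^2U\preceq I,\qquad\delta:=\frac{1-\theta}{2(1+K)}.
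\]
Since $\E y=0$, \eqref{MP} gives $\|y_a\|_p\le C\sqrt p$.

Put $s_a:=s(r_a)$, $D:=\diag(s_a)$ and $Q:=I-BDB\succeq\delta I$. Define
\[
\phi_a(y_a):=\E[X_a\mid x]=\psi_a'(g_a+y_a)-\sqrt{n_a}\,r_a,\qquad v_a(y_a):=\phi_a(y_a)-s_ay_a .
\]
The vector $v(y):=(v_a(y_a))_a$ has mean zero, and $\nabla U(x)=Qx-Bv(y)$. The function $\phi_a$ is $1$-Lipschitz and $\E\phi_a(y_a)=0$, so $|\phi_a(w)|\le C+|w|$. By \eqref{slip} and \eqref{var},
\begin{equation}\label{vprime}
|v_a'(w)|\le C\kappa(1+|w|)\qquad\text{for all }w\in\R.
\end{equation}
Thus for every unit vector $u$, by \eqref{MP} and Minkowski's inequality in $L^{p/2}$,
\begin{equation}\label{vbound}
\|\langle u,v(y)\rangle\|_p\le C\sqrt p\,\Big\|\sum_au_a^2v_a'(y_a)^2\Big\|_{p/2}^{1/2}\le C\vep_p,
\end{equation}
where $\vep_p:=\sqrt p\,\kappa(\sqrt p)=rp/\sqrt n+p^{3/2}/n$.

\smallskip
\noindent\underline{Step 2:}
Couple $x$ with $\zeta\sim\mathcal N(0,Q^{-1})$ by Lemma \ref{langevin}. Take a standard Gaussian vector $\xi$ independent of $(x,\zeta)$ and set
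\[
M_a:=q_{g_a+y_a}(\xi_a),\qquad Z:=DB\zeta+D^{1/2}\xi ,
\]
using the quantile function for $n_a$ spins in block $a$. By Step 1, $M$ has the right law. By the Woodbury identity the covariance of $Z$ is
\[
D+DBQ^{-1}BD=(D^{-1}-B^2)^{-1}=\Sigma .
\]
With $\rho_a:=X_a-\phi_a(y_a)-\sqrt{s_a}\,\xi_a$ we have
\[
X-Z=DB(x-\zeta)+v(y)+\rho .
\]
By Lemma \ref{langevin} and \eqref{vbound}, the first two terms have $L^p$ norm at most $C\vep_p$ in every unit direction. By Lemma \ref{quantile} and $n_a\ge n$,
\[
|\rho_a|\le Cf_a,\qquad f_a:=n^{-1/2}+\omega_a\kappa(\omega_a),\qquad\omega_a:=1+|y_a|+|\xi_a|.
\]
Since $\|f_a\|_p\le C(n^{-1/2}+\vep_p)$, this proves \eqref{coord}.

Given $x$, the $\rho_a$ are independent and centered. Let $\chi_a$ be independent uniform signs. Symmetrization and the contraction principle for Rademacher sums give
\[
\|\langle u,\rho\rangle\|_p\le C\Big\|\sum_a\chi_au_a\E f_a\Big\|_p+C\Big\|\sum_a\chi_au_a(f_a-\E f_a)\Big\|_p .
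\]
The first term is at most $C\sqrt{p/n}$ by Khintchine's inequality. For the second, fix the signs and apply \eqref{MP} to the law of $(x,\xi)$. The squared norm of the gradient is at most $C\sum_au_a^2\kappa(\omega_a)^2$, so this term is at most $C\vep_p$, as in \eqref{vbound}. This proves \eqref{direc}.
\end{proof}

\section{Proof of Theorems \ref{rates} and \ref{critical}}

For upper bounds on $d$ we use Nazarov's inequality in the form of \cite{Naz}. If $G$ is a centered Gaussian vector in $\R^J$ whose coordinates have variances at least $\varsigma^2$, then for all $z\in\R^J$ and $\eta>0$,
\[
\P(G\le z+\eta\one)-\P(G\le z)\le\frac\eta\varsigma\big(\sqrt{2\log J}+2\big).
\]
Since $\Sigma\succeq cI$, we may apply it to $(Z,-Z)$. For any coupling this gives
\begin{equation}\label{naz}
d(X,Z)\le\P\big(\max_a|X_a-Z_a|>\eta\big)+C\eta\sqrt L .
\end{equation}

For lower bounds we use product test functions. If $f_1,\dots,f_k:\R\to[0,1]$ are non-increasing, then $\prod_af_a(z_a)=\int_{[0,1]^k}\prod_a1_{\{f_a(z_a)>w_a\}}\,dw$ is an average of indicators of rectangles. Hence
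\begin{equation}\label{mix}
\Big|\E\prod_af_a(X_a)-\E\prod_af_a(Z_a)\Big|\le d(X,Z).
\end{equation}
For $0<t\le t_L:=\frac14\sqrt{(1-\theta)L}$ define
\[
Y(z):=\frac1k\sum_a\exp\big(tz_a-t^2\Sigma_{aa}/2\big).
\]
Then $\E Y(Z)=1$. The $j$-th entrywise power of $\Sigma$ has operator norm at most $\|\Sigma\|^j\le(1-\theta)^{-j}$. Therefore
\begin{equation}\label{varY}
\V Y(Z)=\frac1{k^2}\sum_{a,b}\big(e^{t^2\Sigma_{ab}}-1\big)\le\frac{(2k)^{1/16}-1}k\le\min\Big\{\frac18,\,2e^{-L/2}\Big\}.
\end{equation}
Taylor's formula gives $\E e^{-Y(Z)}\le e^{-1}+\frac12\V Y(Z)$. So by \eqref{mix},
\begin{equation}\label{test}
d(X,Z)\ge\E e^{-Y(X)}-e^{-1}-e^{-L/2}.
\end{equation}
The bounds \eqref{naz} and \eqref{test} hold for any random vector in place of $X$. They also hold with $Z',\Sigma'$ in place of $Z,\Sigma$, because $\Sigma'_{aa}\ge1-1/k\ge1/2$ and $\|\Sigma'\|\le(1-\theta)^{-1}$.

By Jensen's inequality, \eqref{test} reduces the lower bound to an estimate for single coordinates.

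\begin{lemma}\label{mgf}
Assume \eqref{HT}, $h=0$ and $n_1=\dots=n_k=n\ge n_0$. There is a constant $t_0$ such that for all $a$ and $t_0\le t\le n^{1/4}$,
\[
\E e^{tX_a}\le\exp\big(t^2\Sigma_{aa}/2-ct^4/n\big).
\]
\end{lemma}

\begin{proof}
We use Step 1 of the proof of Theorem \ref{coupling}. Now $g=0$, $s_a=s:=\frac1{1+K}$ and $Q=s(I-A)$. The function $V(w):=sw^2/2-\psi(w)$ is even, and $V'=-v_a$. It satisfies
\begin{equation}\label{Vbounds}
c\min\Big\{1,\frac{w^2}n\Big\}-\frac Cn\le V''(w),\qquad |V''(w)|\le C\min\Big\{1,\frac{1+w^2}n\Big\}.
\end{equation}
The second bound follows from \eqref{vprime} and $0<\psi''\le1$. For the first, \eqref{var} shows that $\psi''\ge c$ as long as $|\psi'|\le\sqrt n/2$. Hence $|\psi'(w)|\ge\min\{c|w|,\sqrt n/2\}$, and we apply \eqref{slip} and \eqref{var}.

For $z\in\R^k$,
\[
\E e^{\langle z,X\rangle}=\frac{\int\exp\big(-\frac12|x|^2+\frac s2|Bx+z|^2-\sum_bV((Bx+z)_b)\big)\,dx}{\int\exp\big(-\frac12\langle x,Qx\rangle-\sum_bV((Bx)_b)\big)\,dx}.
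\]
We complete the square in the numerator by the substitution $x\mapsto x+\Sigma Bz$. It turns $Bx+z$ into $Bx+(1+K)\Sigma z$. Taking $z=te_a$, with $e_a$ the $a$-th unit vector, and $u:=(1+K)\Sigma e_a$, we obtain
\begin{equation}\label{shift}
\E e^{tX_a}=e^{t^2\Sigma_{aa}/2}\,\E e^{-F},\qquad F:=\sum_b\big(V(y_b+tu_b)-V(y_b)\big).
\end{equation}
Here $|u|\le C$ and $u_a\ge1/2$. By Taylor's formula,
\begin{equation}\label{taylor}
\E F=t\,\E\langle u,V'(y)\rangle+t^2\sum_bu_b^2\int_0^1(1-w)\,\E V''(y_b+wtu_b)\,dw,
\end{equation}
where $V'$ acts coordinatewise. The first term vanishes. If $t_0$ is large, then $\P(|y_a|\le t/8)\ge1/2$. On this event $y_a+wtu_a\ge t/8$ for $w\ge1/2$. So \eqref{Vbounds} gives $\E F\ge ct^4/n-Ct^2/n$.

For $0\le w\le1$, \eqref{Vbounds} also gives $|V''(y_b+wtu_b)|\le C(t^2/n+|y_b|/\sqrt n)$. Since $t^4\le n$,
\[
|\nabla F|^2\le\frac{Ct^2}n\Big(1+\sum_bu_b^2y_b^2\Big).
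\]
From $\|y_b\|_p\le C\sqrt p$ we get $\E e^{\lambda y_b^2}\le e^{C\lambda}$ for $0\le\lambda\le c$. Now use \eqref{MP}, Jensen's inequality with weights $u_b^2/|u|^2$, and $t^2/n\le n_0^{-1/2}$. This yields $\E e^{-(F-\E F)}\le e^{Ct^2/n}$. Altogether $\log\E e^{-F}\le-ct^4/n+Ct^2/n$, which proves the lemma for large $t_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
(a) The bound on $W_2$ follows by summing the squares of \eqref{coord} for $p=2$. Next take $p=2+\log(kn)$, and let $\eta$ be $e$ times the right hand side of \eqref{coord}. Markov's inequality gives $\P(\max_a|X_a-Z_a|>\eta)\le ke^{-p}\le1/n$. Since $p^{3/2}/n\le C(L^{3/2}/n+n^{-1/2})$, the claim follows from \eqref{naz}.

(b) Each $X_a$ takes values in the lattice $\Lambda:=\sqrt n+\frac2{\sqrt n}\mathbb Z$. The density of $Z_a$ is at least $c$ on $[-2,2]$, so $\E\operatorname{dist}(Z_a,\Lambda)^2\ge c/n$. This gives the bound on $W_2$.

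Let $\lfloor z\rfloor$ and $\lceil z\rceil$ denote coordinatewise rounding down and up to $\Lambda$, and take $t=\min\{t_L,\sqrt n\}$. The functions $e^{-Y(\lfloor z\rfloor)}$ and $e^{-Y(\lceil z\rceil)}$ are admissible in \eqref{mix}, and they agree at $z=X$. Almost surely $Y(\lceil Z\rceil)=e^{2t/\sqrt n}Y_-$, where $Y_-:=Y(\lfloor Z\rfloor)$ lies between $e^{-2}Y(Z)$ and $Y(Z)$. By \eqref{varY}, $\P(\frac12\le Y(Z)\le\frac32)\ge\frac12$. Therefore
\[
2d(X,Z)\ge\E\Big[e^{-Y_-}-\exp\big(-e^{2t/\sqrt n}Y_-\big)\Big]\ge\frac{ct}{\sqrt n}\ge c\min\Big\{1,\sqrt{\frac Ln}\Big\}.
\]
This suffices if $L\le n^{1/3}$, because then $L^2/n\le\sqrt{L/n}$.

If $L>n^{1/3}$, take $t=\min\{t_L,n^{1/4}\}$. For large $n_0$ we have $t\ge t_0$, and Lemma \ref{mgf} gives $\E Y(X)\le e^{-ct^4/n}$. By \eqref{test} and Jensen's inequality,
\[
d(X,Z)\ge\exp\big(-e^{-ct^4/n}\big)-e^{-1}-e^{-L/2}\ge c\min\{1,L^2/n\}-e^{-n^{1/3}/2}.
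\]
Since $L^2/n\ge n^{-1/3}$, the last term can be absorbed when $n_0$ is large.

Finally, $N=kn$. So $L^2/n\to0$ is equivalent to $k=o(N/\log^2N)$, and $k/n\to0$ is equivalent to $k=o(\sqrt N)$.
\end{proof}

\begin{remark}
Using \eqref{direc} in the proof of (a), we get for $h=0$ the bound $|\P(X\in E)-\P(Z\in E)|\le C\log(2Jn)/\sqrt n$ for every intersection $E$ of $J$ half-spaces, whatever $k$ is.

In a field, (a) gives $d(X,Z)\to0$ if $L=o(n^{1/3})$. In general this condition cannot be weakened. Take equal blocks, $A=0$ and $h=\one$. Expanding $\log\cosh$ at $1$ gives $\log\E e^{tX_a}\le t^2\Sigma_{aa}/2-ct^3/\sqrt n$ for $0<t\le n^{1/6}$. Then \eqref{test} yields $d(X,Z)\ge c\min\{1,L^{3/2}/\sqrt n\}-e^{-L/2}$.
\end{remark}

Under \eqref{CR}, uniform convexity of $U$ is lost only in the direction $\one$. We therefore condition on this component.

\begin{proof}[Proof of Theorem \ref{critical}]
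We use the transformation of Section 2 with $K=0$ and $g=0$. Thus $B=A^{1/2}$, and $V(w)=w^2/2-\psi(w)$ satisfies
\[
V''(w)=\tanh^2\frac w{\sqrt n},\qquad |V'''(w)|\le\min\Big\{\frac1{\sqrt n},\frac{2|w|}n\Big\}.
\]
Write $x=\tau\one+x'$ with $x'\perp\one$. Then $y=\tau\one+y'$ with $y'=Bx'\perp\one$, and
\[
U=\frac12\langle x',(I-A)x'\rangle+\sum_aV(\tau+y_a').
\]
Let $\E_\tau$, $\V_\tau$ and $\Cov_\tau$ refer to the conditional law given $\tau$. The Hessian of $U$ in $x'$ lies between $I-A$ and $I$. So \eqref{MP} and Lemma \ref{langevin} apply on $\one^\perp$ with $\delta=1-\theta$. The Brascamp--Lieb inequality \cite{BL} and the Cram\'er--Rao inequality give, on $\one^\perp$,
\begin{equation}\label{BLCR}
\big(\E_\tau\nabla^2_{x'}U\big)^{-1}\preceq\Cov_\tau(x')\preceq\Sigma'.
\end{equation}
In particular, $\operatorname{tr}\Cov_\tau(y')\le\operatorname{tr}(A\Sigma')=\Gamma$.

Put $\ell:=(\sqrt N+\Gamma)^{-1/2}$ and $\hat\tau:=\tau/(\ell\sqrt n)$. By the definition of $x$, the difference $\hat\tau-\overline m/\ell$ is centered Gaussian with variance
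\begin{equation}\label{noise}
\frac1{N\ell^2}\le\frac1{\sqrt N}+\frac Cn\to0 .
\end{equation}
Fix $R\ge1$. The estimates below hold for large $n$, uniformly in $|\hat\tau|\le R$, and $C_R$ may depend on $R$. In this range
\begin{equation}\label{range}
\tau^2/n\le R^2N^{-1/2},\qquad\tau^2\Gamma/n\le R^2 .
\end{equation}

\smallskip
\noindent\underline{Step 1:}
We bound the conditional mean of $y'$. Let $G:=\partial_\tau U=\sum_aV'(y_a)$. For the functions $F(\tau,x')$ used below, differentiation under the integral gives
\[
\partial_\tau\E_\tau F=\E_\tau\partial_\tau F-\Cov_\tau(F,G).
\]
Since $\nabla_{x'}G=\Pi BV''(y)$ and $\Pi B\one=0$, \eqref{MP} yields
\[
\V_\tau G\le C\Delta^2,\qquad\Delta^2:=\sum_a\E_\tau\big(V''(y_a)-V''(\tau)\big)^2 .
\]
The bound $|V'''|\le n^{-1/2}$ gives $\Delta^2\le(\Gamma+|\E_\tau y'|^2)/n$. Moreover $|\partial_\tau\E_\tau y'|\le C\Delta$, and $\E_0y'=0$ by symmetry. As $|\tau|\le\sqrt n$, Gronwall's lemma shows that $|\E_\tau y'|\le C|\tau|\sqrt{\Gamma/n}$. With \eqref{range} and \eqref{MP} we conclude that
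\begin{equation}\label{yprime}
|\E_\tau y'|^2\le\frac{C_R\Gamma}{\sqrt N},\qquad\|y_a'\|_p\le C_R\sqrt p,\qquad\frac{\E_\tau y_a^2}n\le\frac{C_R}{\sqrt n}.
\end{equation}
From here on, $L^p$ norms are conditional on $\tau$.

\smallskip
\noindent\underline{Step 2:}
We prove (a). By \eqref{yprime}, $\max_a\E_\tau V''(y_a)\to0$. So \eqref{BLCR} and \eqref{yprime} give $\E_\tau|y'|^2=\Gamma(1+o(1))$, and hence
\[
\E_\tau|y|^2=(k\tau^2+\Gamma)(1+o(1)).
\]
Every real log-concave variable $w$ satisfies $\E w^4\le C(\E w^2)^2$, by Borell's lemma \cite{Bor}. This applies to $y_a$ and $y_a'$ given $\tau$. Therefore
\[
\frac1{n^2}\sum_a\E_\tau y_a^4\le\frac{C_R}{\sqrt n}\cdot\frac{\E_\tau|y|^2}n .
\]
Write the density of $\tau$ as $e^{-\mathcal U}$. We have $V''(w)=w^2/n+\mathcal O(w^4/n^2)$ and $\V_\tau G\le C\sum_a\E_\tau V''(y_a)^2\le Cn^{-2}\sum_a\E_\tau y_a^4$. Thus
\[
\mathcal U''(\tau)=\sum_a\E_\tau V''(y_a)-\V_\tau G=\frac{k\tau^2+\Gamma}n(1+o(1)).
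\]
The function $\mathcal U$ is even. Integrating twice, with $b:=\sqrt N\ell^2\in(0,1]$, we get
\[
\mathcal U(\tau)-\mathcal U(0)=\frac{b^2}{12}\hat\tau^4+\frac{1-b}2\hat\tau^2+o(1).
\]
Up to an additive constant, this polynomial is minus the logarithm of the density of $\Theta/\ell$. Its value at $1$ is at least $1/12$. By Pr\'ekopa's theorem (see \cite{BL}) $\mathcal U$ is convex, so the densities of $\hat\tau$ and of $\Theta/\ell$ are uniformly bounded and have uniformly exponential tails. As $R$ is arbitrary, the total variation distance between $\hat\tau$ and $\Theta/\ell$ tends to zero. Together with \eqref{noise} this proves (a).

\smallskip
\noindent\underline{Step 3:}
We prove sufficiency in (b). The bound $|V'''(w)|\le2|w|/n$ gives
\[
\Delta^2\le\frac C{n^2}\sum_a\E_\tau\big[\tau^2y_a'^2+y_a'^4\big]\le C_R\frac{(1+\tau^2)\Gamma}{n^2}.
\]
Let $u\perp\one$ be a unit vector and $F:=\langle u,V'(y)\rangle$. Then $\E_0F=0$, $\V_\tau F\le C$ and $\partial_\tau F=\langle u,V''(y)-V''(\tau)\one\rangle$. Hence $|\partial_\tau\E_\tau F|\le C\Delta$. By \eqref{range}, for any $k$,
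\begin{equation}\label{meanF}
|\E_\tau F|\le C_R\frac{|\tau|(1+|\tau|)\sqrt\Gamma}n\le C_R\big(n^{-1/2}+N^{-1/4}\big).
\end{equation}
Take $p=2+\log k$ and $\vep:=n^{-1/2}+N^{-1/4}+p^{3/2}/n$. By \eqref{MP} and \eqref{yprime}, $\|F-\E_\tau F\|_p\le C_R\sqrt p\,(\tau^2+p)/n$. Since $p\le C\sqrt N$, it follows that $\|F\|_p\le C_R\vep$.

Given $\tau$, Lemma \ref{langevin} on $\one^\perp$ with $Q=I-A$ therefore couples $x'$ with $\zeta\sim\mathcal N(0,\Sigma')$, with $L^p$ error at most $C_R\vep$ in every unit direction. Take an independent standard Gaussian vector $\xi$ and set $M_a=q_{y_a}(\xi_a)$. Then $M=y-V'(y)+\xi+\rho$, where by Lemma \ref{quantile} with $\varrho=r=0$,
\[
\|\rho_a\|_p\le C_R\Big(n^{-1/2}+\frac{|\tau|^3+p^{3/2}}n\Big)\le C_R\vep .
\]
The vector $Z':=B\zeta+\Pi\xi$ has covariance $A\Sigma'+\Pi=\Sigma'$, and
\[
\Pi M-Z'=B(x'-\zeta)-\Pi V'(y)+\Pi\rho .
\]
Each coordinate of the right hand side has $L^p$ norm at most $C_R\vep$. As $k^{1/p}\le e$, the same holds for the largest absolute value of a coordinate.

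If $k=o(N/\log^2N)$, then $\vep\sqrt L\to0$. By \eqref{naz} and Markov's inequality,
\[
\sup_{|\hat\tau|\le R}\ \sup_E\big|\P(\Pi M\in E\mid\tau)-\P(Z'\in E)\big|\to0 .
\]
We integrate over $\{\hat\tau\le z\}$, use Step 2 and let $R\to\infty$. By \eqref{noise} and the uniform bound on the density of $\hat\tau$, we may then replace $\hat\tau$ by $\overline m/\ell$. This gives the convergence in (b).

\smallskip
\noindent\underline{Step 4:}
We prove necessity. If the condition on $k$ fails, then $L/\sqrt n$ is bounded away from zero along a subsequence. Along it, choose $t=c_2n^{1/4}\le t_L$ with a fixed $c_2\in(0,1]$. Now $\tau^2\le R^2\sqrt{n/k}\to0$, so $\|y_b\|_p\le C_R\sqrt p$ for all blocks $b$ and all $p\ge2$.

Repeat the substitution in Lemma \ref{mgf} with $z=t\Pi e_a$. It takes the form $x'\mapsto x'+\Sigma'Bz$ and does not change $\tau$. Hence
\[
\E_\tau e^{t(\Pi M)_a}=e^{t^2\Sigma'_{aa}/2}\,\E_\tau e^{-F},
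\]
with $F$ as in \eqref{shift} and $u=\Sigma'e_a\perp\one$. Again $|u|\le C$ and $u_a\ge1/2$. By \eqref{meanF}, the first term in \eqref{taylor} has absolute value at most $C_R(n^{-1/4}+k^{-1/4})\to0$. The other estimates in the proof of Lemma \ref{mgf} use only \eqref{Vbounds}, \eqref{MP} and the moment bounds for the $y_b$. They give
\[
\E_\tau F\ge c\,c_2^4-o(1),\qquad\E_\tau e^{-(F-\E_\tau F)}\le e^{C_Rt^2/n}\to1,
\]
uniformly in $a$, with $c$ independent of $R$.

So there is $c_3>0$, independent of $R$, such that $\E_\tau Y(\Pi M)\le1-c_3$ for $|\hat\tau|\le R$ and large $n$, where $Y$ is defined with $\Sigma'$. By Jensen's inequality and the tightness of $\hat\tau$, $\liminf\E e^{-Y(\Pi M)}\ge e^{-1+c_3}$. Now \eqref{test} shows that $d(\Pi M,Z')$ does not tend to zero. Hence the convergence in (b) fails.
\end{proof}

\end{document}
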